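# Polynomial-Size Sampled Supermartingale Certificates for Analytic Diffusions with Arbitrarily Degenerate Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that discrete-time supermartingale certificates can verify a continuous-time stochastic system with only polynomially many time steps, provided that its coefficients are analytic. The noise may be arbitrarily degenerate and the dynamics may be chaotic. Our main theorem states that the Wong–Zakai scheme approximates the law of whole trajectories, up to exit from a region of interest, with a number of steps polynomial in the dimensions, the horizon, the inverse accuracy, and a parameter bounding the coefficients and their inverse radius of analyticity. It yields a sound one-step proof rule for reach-avoidance. When the system and the specification are efficiently computable, this rule has ReLU certificates of size polynomial in the same quantities. They attain the true finite-horizon probability at every state, up to prescribed margins on the sets and on the probability. The main theorem fails for the Euler scheme, and it fails if analyticity is replaced by bounds on finitely many derivatives.

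## 1 Introduction

A supermartingale certificate reduces a statement about random trajectories to inequalities on a function of the state. Neural certificates for stochastic control systems were first developed in discrete time (Mathiesen, Calvert, and Laurenti 2023; Žikelić et al. 2023). Neustroev, Giacobbe, and Lukina (2025) pointed out that certifying a discretized model does not certify the underlying stochastic differential equation (SDE). They proposed certificates based on its generator, and applied them to a pendulum with a tanh controller and noise in one coordinate.

Their work raises two questions. How large is the gap between discrete and continuous time? And does a system that satisfies its specification have a *small* neural certificate?

The standard estimates give exponential answers. A system with Lipschitz constant $L$ can amplify a discretization error by $e^{LT}$ over a horizon $T$. Elliptic noise masks such errors, but mechanical models rarely have noise in every coordinate. With degenerate noise, the error may point in a direction that the noise reaches only through a long chain of Lie brackets, with exponentially small strength.

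We show that both answers are polynomial for analytic systems, a class that includes polynomial and trigonometric dynamics with tanh controllers. We need no ellipticity, bracket condition, or stability. The reason is that a suitable scheme errs only in directions generated by the noise, and only in proportion to the noise present in those directions.

Our contribution has three parts.

1. For analytic SDEs, we couple the true trajectory with its Wong–Zakai approximation using polynomially many steps (Theorem 1).
2. We deduce that a discrete-time certificate for this approximation, with margins, is valid in continuous time. No regularity of the certificate is required (Theorem 2).
3. For efficiently computable data, we construct nearly tight certificates of polynomial size (Theorem 3).

Our certificates satisfy an expected decrease condition over one step, rather than a pointwise generator inequality. We bound their size, not the cost of checking them. The exponents are large and we do not optimize them.

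## 2 Problem Statement

Fix a policy and consider the closed-loop Itô equation in $\mathbb R^d$,

$$
dX_t=f(X_t)\,dt+\sum_{i=1}^k g_i(X_t)\,dW^i_t, \tag{1}
$$

where $W$ is a standard Wiener process. The target set $\{r_\star>0\}$ and the safe set $\{r_\circ>0\}$ are given by 1-Lipschitz functions, such as signed distances.

**Definition 1.** For $b\ge0$, the *reach-avoid probability with margin $b$* is

$$
\mathrm{RA}_b(x,T)=\mathbb P_x\big[\exists t\le T:\ r_\star(X_t)>b\ \text{ and }\ r_\circ(X_u)>b\text{ for all }u\le t\big].
$$

### Model Assumptions & Further Notation

Let $L\ge1$, and let $\mathbb X\subseteq[-L,L]^d$ be a closed set containing the safe set.

**Assumption 1.** The fields $f,g_1,\dots,g_k$ are $L$-Lipschitz on $\mathbb R^d$. Around each point of $\mathbb X$ they extend holomorphically to the complex ball of radius $1/L$, where their norms are at most $L$.

Global Lipschitz continuity can be arranged by changing the coefficients away from $\mathbb X$. For a tanh network, $L$ is polynomial in the size of the network, the size of the region, the biases, and the product of $\max(1,\|\mathbf W\|_{\infty\to\infty})$ over its weight matrices. This follows from $|\operatorname{Im}\tanh z|\le\tan|\operatorname{Im}z|$ near the real axis.

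The next assumption is used only in Theorem 3.

**Assumption 2.** For a fixed exponent $c_1$ and every $j\ge2$, Boolean circuits of size $(dkLj)^{c_1}$ evaluate the data to accuracy $2^{-j}$. This is required of $f,g_i$ within distance $1/L$ of $\mathbb X$, and of $r_\star,r_\circ$ on $[-2L,2L]^d$.

### A Primer on the Wong–Zakai Scheme

Put $v_i=g_i$ for $i\ge1$, put $v_0=f-\frac12\sum_i(Dg_i)g_i$, and let $W^0_t=t$. Near $\mathbb X$, equation (1) has the Stratonovich form $dX_t=\sum_{i=0}^kv_i(X_t)\circ dW^i_t$.

Let $W^h$ be the piecewise linear interpolation of $W$ with step $h$. The scheme of Wong and Zakai (1965) is the ordinary differential equation

$$
dY_t=\sum_{i=0}^k v_i(Y_t)\,dW^{h,i}_t. \tag{2}
$$

We stop it if it reaches distance $1/(2L)$ from $\mathbb X$. One step follows the field $hv_0+\sqrt h\sum_i z_iv_i$ for unit time, with independent standard Gaussians $z_i$. For $x\in\mathbb X$, we write $x^+$ for the result of one step from $x$ with each $z_i$ clipped to $[-h^{-1/4},h^{-1/4}]$.

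### Comparison to Alternative Models

Both the scheme and the regularity class matter.

*The Euler scheme needs exponentially many steps.* Consider

$$
\dot x_1=-x_2,\qquad \dot x_2=x_1,\qquad \dot x_3=x_3+x_1^2+x_2^2-1,
$$

started at $(1,0,0)$. The true solution has $x_3\equiv0$. The Euler iterates satisfy $x_1^2+x_2^2-1\ge h^2$ after the first step. Hence $x_3\ge h^2((1+h)^{l-1}-1)$ after $l$ steps, which exceeds $1$ by time $T$ unless $h$ is exponentially small in $T$.

*Finite smoothness is insufficient.* Fix an integer $r\ge1$, put $\omega=e^{T/r}$, and consider

$$
dX^1_t=dt,\qquad dX^2_t=X^2_t\,dt+\omega^{-r}\cos(\omega X^1_t)\,dW_t,\qquad X_0=0.
$$

The derivatives of the coefficients of orders $1$ to $r$ are bounded by $1$. The variable $X^2_T$ is centered Gaussian, with variance tending to $1/4$ as $T\to\infty$. The integral of $e^{-t}\cos\omega t$ over any subinterval of $[0,\infty)$ is at most $3/\omega$ in absolute value. Thus, for $h\le1$,

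$$
\mathbb E\sup_{t\le T}|Y^2_t|\le 6T/(\omega h^{3/2}).
$$

This tends to zero if $h\ge e^{-T/(2r)}$.

## 3 Sampled Reach-Avoid Certificates

For $T\ge1$ and $\gamma\in(0,1)$, put

$$
h_*(T,\gamma)=(2dkLT/\gamma)^{-c},
$$

where $c$ is a sufficiently large absolute constant.

**Theorem 1 (polynomially many steps suffice).** *Under Assumption 1, let $h\le h_*(T,\gamma)$ and start (1) and (2) at the same point of $\mathbb X$. There is a coupling of their laws under which, with probability at least $1-\gamma$,*

$$
|X_t-Y_t|\le\gamma\quad\text{for all }t\le T\text{ up to the exit time of }Y\text{ from }\mathbb X .
$$

In this coupling, the two processes need not be driven by the same Wiener path.

*Proof sketch.* On a short time window, both endpoints are exponentially close to polynomials in the iterated integrals of the noise. We interpolate between them and cancel the resulting motion by a small shift of Gaussian increments. The motion lies along Lie brackets, so we must show that the covariance generated by the noise dominates these brackets. Its log-determinant has a polynomial range, which gives domination at most times. Jensen's formula, applied to Cauchy-distributed parameters, extends domination to all times. A lemma on polynomial maps then turns the cancellation into a total variation bound. The full proof is in the technical appendix. ∎

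We take $c$ large enough that two more properties hold for $h\le h_*(T,\gamma)$. A clipped step stays within $\min(\gamma,1/(4L))$ of its starting point. Also, clipping occurs before time $T$ with probability at most $\gamma$.

The following is the reach-avoid supermartingale of Žikelić et al. (2023), applied to the chain $x\mapsto x^+$ with margins.

**Definition 2.** A Borel function $V:\mathbb R^d\to\mathbb R$ is a *sampled certificate* with step $h$, margin $\gamma$, and rate $\zeta\in(0,1]$ if it satisfies:

1. *nonnegativity:* $V\ge0$;
2. *safety condition:* $V(x)\ge1$ whenever $r_\circ(x)\le2\gamma$;
3. *decrease condition:* $\mathbb E V(x^+)\le V(x)-\zeta h$ whenever $V(x)<1$ and $r_\star(x)\le2\gamma$.

**Theorem 2 (soundness in continuous time).** *Under Assumption 1, put $T'=1/(\zeta\gamma)$. If $V$ is a sampled certificate with $h\le h_*(T',\gamma)$, then for every $x$,*

$$
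\mathrm{RA}_0(x,T')\ge1-V(x)-3\gamma .
$$

*Proof.* We may assume $V(x)<1$. Stop the chain when $V\ge1$ or $r_\star>2\gamma$. By optional stopping, the expected elapsed time is at most $1/\zeta$, and the chain stops with $V\ge1$ with probability at most $V(x)$.

Hence, with probability at least $1-V(x)-\gamma$, it reaches $\{r_\star>2\gamma\}$ by time $T'$, with $r_\circ>2\gamma$ at every step. Between steps, $r_\circ>\gamma$. Removing the clipping costs probability $\gamma$, and applying Theorem 1 costs another $\gamma$. ∎

## 4 Neural Certificate Construction

**Theorem 3 (nearly tight certificates of polynomial size).** *Suppose Assumptions 1 and 2 hold. Given $T\ge1$ and $\gamma\in(0,1)$, put $\zeta=\gamma^2/(4T)$ and $h=h_*(1/(\zeta\gamma),\gamma)$. There is a ReLU network $V$ that is a sampled certificate with these parameters and satisfies*

$$
V(x)\le1-\mathrm{RA}_{5\gamma}(x,T)+5\gamma\qquad\text{for all }x .
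$$

*Its size and the bit lengths of its weights are polynomial in $d,k,L,T,1/\gamma$, with exponent depending only on $c_1$.*

*Proof.* **An exact value function.** Let $\chi$ be $0$ below $2\gamma$, equal to $1$ above $3\gamma$, and linear in between. Put $\chi_\star=\chi(r_\star)$, $\chi_\circ=\chi(r_\circ)$, and $\lambda=1-\gamma h/T$. By contraction, there is a unique Borel function $H:\mathbb R^d\to[0,1]$ with

$$
H(x)=\chi_\circ(x)\big[\chi_\star(x)+(1-\chi_\star(x))\lambda\,\mathbb E H(x^+)\big], \tag{3}
$$

where the right side is zero when $\chi_\circ(x)=0$.

By Theorem 1, with probability at least $\mathrm{RA}_{5\gamma}(x,T)-2\gamma$ the chain reaches $\{\chi_\star=1\}$ within $T/h$ steps while staying in $\{\chi_\circ=1\}$. Since $\lambda^{T/h}\ge1-\gamma$, we get $H(x)\ge\mathrm{RA}_{5\gamma}(x,T)-3\gamma$.

Suppose $|\tilde H-H|\le\zeta h/2$ everywhere, and put $V=1+\gamma-\tilde H$. Nonnegativity, safety, and the claimed upper bound follow. If $V(x)<1$ and $r_\star(x)\le2\gamma$, then $H(x)>\gamma/2$, and (3) gives

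$$
\mathbb E H(x^+)\ge H(x)/\lambda\ge H(x)+2\zeta h .
$$

This implies the decrease condition. It remains to realize $\tilde H$ by a network.

**A circuit.** Iterating (3) from zero $\lceil h^{-2}\rceil$ times approximates $H$ within $\zeta h/8$. Each step map is locally 2-Lipschitz, so the resulting function has Lipschitz constant $2^{O(h^{-2})}$. It is the expectation of a $[0,1]$-valued function of the chain, and it suffices to simulate that chain with $j=O(h^{-2})$ bits of precision.

Each step follows a field of norm at most $h^{1/5}$ on a complex ball of radius $1/(2L)$. Its trajectory is therefore holomorphic for complex times $|t|\le10$. Interpolating the velocity at $j$ Chebyshev nodes has error $O(2^{-j})$ and Lebesgue constant $O(\log j)$. Picard iteration with this interpolation is a contraction, and computes the step in $O(j)$ iterations. The derivatives in $v_0$ are obtained by finite differences. Thus the simulation has a circuit of polynomial size.

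Take a grid of mesh $b=2^{-O(h^{-2})}$ covering $[-L,L]^d$, and its $2d+1$ diagonal translates by multiples of $b/(2d+1)$. By Hoeffding's inequality and a union bound, some fixed choice of polynomially many random seeds gives an average within $\zeta h/4$ of $H$ at all their points. This is the argument of Adleman (1978).

**A network.** Clamp the input to $[-L,L]^d$, which does not change $H$. For each grid, a polynomial-size ReLU network extracts the binary index of the cell containing $x$, exactly whenever $x$ is at least $b/(8d)$ from the cell walls. It then simulates the circuit.

Each coordinate of $x$ is too close to a wall in at most one grid. Hence at least $d+1$ outputs are within $\zeta h/2$ of $H(x)$. Let $\tilde H$ be the median of the $2d+1$ outputs. The use of medians of shifted approximations follows Lu et al. (2021). ∎

**Remark.** If the circuits of Assumption 2 can be generated in polynomial time, the proof constructs $V$ in randomized polynomial time, with exponentially small failure probability.

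## 5 Related Work

**Continuous-Time Certificates.** Kong et al. (2026) extend the approach of Neustroev, Giacobbe, and Lukina (2025) to joint training of controllers and certificates. Their formally verified examples reach five dimensions. Xue (2026) proves that polynomial reach-avoid barriers exist under uniform ellipticity and boundary regularity. Kordabad et al. (2026) give complete certificates for almost-sure temporal specifications through the exact kernels of derived discrete-time processes. Our results give an explicit chain and a size bound, without ellipticity.

**Discretization of SDEs.** The general error bounds that we know either contain a Gronwall factor or depend on additional structure. Such structure includes ellipticity, Hörmander conditions, and finite generation of brackets (Bally and Talay 1996; Kusuoka 2004; Bally and Rey 2016), or decay of semigroup derivatives (Crisan, Dobson, and Ottobre 2021). Davie (2014) improves pathwise approximation by changing the coupling, an idea that Theorem 1 shares.

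**Networks and Complexity.** Monte Carlo constructions give networks of size polynomial in the dimension for Kolmogorov equations (Jentzen, Salimova, and Welti 2018; Gonon et al. 2019). For nonlinear drift, the underlying estimates are exponential in the Lipschitz constant and the horizon. Bournez, Graça, and Pouly (2017) characterize polynomial time by polynomial ODEs of polynomial length. Our results give a stochastic counterpart of the simulation half of that theorem.

**Techniques.** Bounding brackets by the noise covariance goes back to Malliavin calculus and the lemma of Norris (1986). Cancelling perturbations through a regularized covariance follows Hairer and Mattingly (2006). We also use the log-determinant potential of Lai and Wei (1982), and relative derivative estimates in the spirit of Kane (2011). Bogachev, Kosov, and Zelenov (2018) study total variation for polynomial images of Gaussian measures, with constants depending on nondegeneracy.

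## 6 Conclusion & Future Work

For analytic systems and specifications with margins, discrete-time certificates verify continuous-time reach-avoidance with polynomial overhead. For efficiently computable data, small neural certificates exist.

Theorem 1 also applies to staying in a set for a bounded time, but staying forever requires a separate local argument. We leave open whether the same systems have polynomial-size certificates satisfying the pointwise generator inequality, and whether the exponent $c$ can be made practical.

## Technical Appendix

This appendix proves Theorem 1.

### Parameters and Standard Facts

Write $h=n^{-c_0}$ for a large absolute constant $c_0$. Taking $c$ to be a large multiple of $c_0$, we may assume that $n$ exceeds $d,k,L,T,1/\gamma$ and any given absolute constant. The letter $C$ denotes absolute constants, and $a\lesssim b$ means $a\le n^Cb$. Put

$$
\varepsilon=2^{-n^6},\qquad K=\lceil2n^6\rceil .
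$$

Choose negative powers of $n$ in the order

$$
\tau\gg q\gg\kappa\gg\rho\gg\delta\gg1/\Theta\gg h,
$$

with each exponent a sufficiently large constant in terms of the preceding ones. Round them so that $1/q$, $\tau/\delta$, $\kappa/\delta$ and $\delta/h$ are integers. The exponents hidden in $\lesssim$ never depend on these choices. An event is *negligible* if its probability is $\lesssim\tau^2$.

**(F1)** A Hilbert-space-valued polynomial $p$ of degree at most $D$ on $[0,1]$ satisfies Markov's inequality $\max|p'|\le2D^2\max|p|$. Consequently, if $|p|\le R$ outside a set of measure less than $1/(4D^2)$, then $\max|p|\le2R$.

**(F2)** If $\mathsf C$ is standard Cauchy, $\sigma\ge0$, and $p$ is a positive polynomial, then

$$
\log p(0)\le\mathbb E\log p(\sigma\mathsf C).
$$

Indeed, each root $z$ satisfies $\mathbb E\log|\sigma\mathsf C-z|=\frac12\log\big((\operatorname{Re}z)^2+(|\operatorname{Im}z|+\sigma)^2\big)\ge\log|z|$.

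**(F3)** A nonzero polynomial $P$ of degree at most $j\ge1$ in independent standard Gaussians satisfies

$$
\|P\|_{L^4}\le3^{j/2}\|P\|_{L^2},\qquad
\|\partial_iP\|_{L^2}\le\sqrt j\,\|P\|_{L^2},\qquad
\mathbb P\big[|P|\le\alpha\|P\|_{L^2}\big]\le Cj\alpha^{1/j}.
$$

See Janson (1997) and Carbery and Wright (2001, Theorem 8). These bounds pass to $L^2$ limits, including iterated Wiener integrals.

### Signatures

Let $\mathcal T$ be the free algebra on $e_0,\dots,e_k$, with words longer than $K$ set to zero. The norms $\|S\|_\lambda=\sum_w\lambda^{|w|}|S_w|$ are submultiplicative. Let $\mathfrak g\subset\mathcal T$ be the Lie algebra generated by the letters. Let $\mathfrak g_0$ consist of its elements with zero $e_0$ coefficient. Write $\mathrm{ad}_w=\mathrm{ad}_{e_{w_1}}\cdots\mathrm{ad}_{e_{w_l}}$ and $\mathrm{Ad}_S\eta=S\eta S^{-1}$.

The *signatures* $S(t)$ and $S^h(t)$ collect the iterated Stratonovich integrals of $W$ and $W^h$ over $[0,t]$. We use the following facts (Reutenauer 1993; Friz and Victoir 2010).

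**(F4)** Signatures lie in the group $\exp\mathfrak g$ and multiply under concatenation. In this group, $\mathrm{Ad}_S=\sum_wS_w\mathrm{ad}_w$. Every $\eta\in\mathfrak g_0$ has an expansion

$$
\eta=\sum_{w,\ i\ge1}\alpha_{w,i}\,\mathrm{ad}_we_i,\qquad \sum_{w,i}\lambda^{|w|+1}|\alpha_{w,i}|\le\|\eta\|_\lambda .
$$

This is the Dynkin–Specht–Wever formula, with the innermost bracket reversed when it ends in $e_0$.

View the fields as differential operators and put $v_w=v_{w_1}\cdots v_{w_l}$. Cauchy estimates on nested balls give $1\le\Lambda\lesssim1$ such that $v_w\mathrm{id}$ and its Jacobian have norm at most $\Lambda^{|w|}$. This holds for $1\le|w|\le2K$, within distance $1/(8L)$ of $\mathbb X$. Abbreviate

$$
\|\cdot\|=\|\cdot\|_{2\Lambda},\qquad \|\cdot\|_*=\|\cdot\|_{1/\rho}\ge\|\cdot\| .
$$

Fix a starting point $x\in\mathbb X$ and define the linear map $\Phi(S)=\sum_wS_w(v_w\mathrm{id})(x)$. A Lie element $\eta$ acts as a first-order operator. Therefore

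$$
|\Phi(\eta)|\le\|\eta\|,\qquad |\Phi(\eta S)|\le\|S\|\big(|\Phi(\eta)|+2^{-K}\|\eta\|\big). \tag{4}
$$

Indeed, before truncation, $\Phi(\eta S)$ is the Jacobian of $\sum_wS_wv_w\mathrm{id}$ applied to $\Phi(\eta)$. The last term bounds the discarded words.

**Lemma 1.** *For $t\le1$, with $t$ a multiple of $h$ in the second inequality,*

$$
\Big\|\sup_{u\le t}|S_w(u)|\Big\|_{L^4}\le(C\sqrt t)^{|w|},\qquad
\|S^h_w(t)-S_w(t)\|_{L^4}\le(C\sqrt t)^{|w|}\sqrt{h/t}. \tag{5}
$$

*Outside a negligible event, for all $t\le2\tau$,*

$$
\|S(t)-1\|,\ \|S^h(t)-1\|\le n^{-2},\qquad
|X_t-\Phi(S(t))|,\ |Y_t-\Phi(S^h(t))|\le\varepsilon . \tag{6}
$$

*Proof.* Each iterated integral is an Itô or time integral of the preceding one, possibly plus half the time integral of the one before that. Induction and the Burkholder–Davis–Gundy inequality give the first bound in (5).

Let $E$ and $E^h$ be the two signatures over one step of length $h$. Over that step, $S^h_w-S_w$ changes by

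$$
\sum_{w=w'w'',\ w''\ne\emptyset}\big[(S^h-S)_{w'}E^h_{w''}+S_{w'}(E^h-E)_{w''}\big].
$$

Consider a sum of $m=t/h$ products of predictable factors with fresh copies of a variable $Z$. Its $L^2$ norm is at most the largest $L^2$ norm of the factors times $\sqrt m\|Z\|_{L^2}+m|\mathbb EZ|$. For $Z=E^h_{w''}$, this multiplier is at most $(C\sqrt t)^{|w''|}$. For $Z=(E^h-E)_{w''}$ it gains a factor $\sqrt{h/t}$, because $Z$ vanishes at length one and has mean zero at length two. Induction on $|w|$ and (F3) give the second bound.

Summing (5) over words shows that $\sup_{t\le2\tau}\|S(t)-1\|$ has $L^4$ norm $\lesssim\sqrt\tau$. At each grid time, $\|S^h(t)-S(t)\|$ has $L^4$ norm $\lesssim\sqrt h$. Also, all increments over steps of length $h$ are at most $h^{1/4}$ outside a negligible event. A union bound proves the first half of (6).

For the second half, stop each process at distance $1/(8L)$ from $x$. The chain rule expresses $X_t-\Phi(S(t))$ as a sum of iterated integrals of $(v_w\mathrm{id})(X)$ with $|w|=K+1$. As above, its supremum has $L^4$ norm at most $(C(k+1)\Lambda^2\sqrt\tau)^{K+1}\le\varepsilon^2$.

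For $Y$, put $S_{u,t}=S^h(u)^{-1}S^h(t)$. Differentiating $\sum_w(S_{u,t})_w(v_w\mathrm{id})(Y_u)$ in $u$ gives

$$
Y_t-\Phi(S^h(t))=\sum_i\sum_{|w|=K}\int_0^t(S_{u,t})_w\,(v_iv_w\mathrm{id})(Y_u)\,dW^{h,i}_u .
$$

Its norm is $\lesssim2^{-K}/h$, and so is at most $\varepsilon$. Since $|\Phi(S)-x|\le\|S-1\|$, neither process is actually stopped. ∎

### Total Variation for Polynomial Maps

In the next lemma, it is essential that the failure probability $\beta$ is not multiplied by the number $m$ of variables.

**Lemma 2.** *Let $F(s,z)$ be a polynomial map $\mathbb R\times\mathbb R^m\to\mathbb R^d$ of degree at most $D$. Assume that $J=D_zF$ has rank $d$ everywhere, and let $u$ be the least-norm solution of $Ju=\partial_sF$. Suppose $\mathbb P[|u|>\mu]\le\beta$ for uniform $s\in[0,1]$ and independent standard Gaussian $z$. Then*

$$
d_{\rm TV}\big(F(0,z),F(1,z)\big)\le C(dD)^5(\beta+m^2\mu).
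$$

*Proof.* Put $G=\det(JJ^\top)>0$ and $\Delta=2dD$. Both $G$ and $Gu$ are polynomials of degree at most $\Delta$. Along a coordinate line, a nonconstant $u_i$ takes each value at most $\Delta$ times. Hence, for every $\mu'>0$,

$$
\mathbb E\big[\mathbf 1_{\{|u|\le\mu'\}}|\partial_ju_i|\big]\le\mu'\Delta. \tag{7}
$$

We first show that, for most $z$, the vector $u$ is small for every $s$. Differentiating $\partial_sF=Ju$ in $z$ gives $\partial_sJ=(u\cdot\nabla)J+J\,Du$. Thus

$$
\partial_s\log G=u\cdot\nabla\log G+2\operatorname{tr}(\Pi\,Du),
$$

where $\Pi=J^\top(JJ^\top)^{-1}J$ is an orthogonal projection.

If $|\partial_j\log G|>1/(8m\mu)$, then $z_j$ is within $8m\mu\Delta$ of a complex root of $G$ in that variable. This has probability at most $8m\mu\Delta^2$. Combining this with (7), we obtain

$$
|u|\le\mu\quad\text{and}\quad|\partial_sG|\le G/4
$$

except with probability $\beta'=\beta+24m^2\Delta^2\mu$.

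Call $z$ *good* if these inequalities fail on a set of $s$ of measure less than $1/(4\Delta^2)$. Then $z$ is bad with probability at most $4\Delta^2\beta'$. For good $z$, (F1) gives $\max_s|\partial_sG|\le\frac12\max_sG$, so $\min_sG\ge\frac12\max_sG$. It also gives $\max_s|Gu|\le2\mu\max_sG$. Therefore $|u|\le4\mu$ for all $s\in[0,1]$.

Let $\chi=\chi_0(|u|^2/\mu^2)$, where $\chi_0$ is smooth and nonincreasing, equals $1$ on $[0,16]$, and vanishes on $[25,\infty)$. Counting preimages shows that $\chi$ has variation at most $2\Delta$ on every line. For smooth compactly supported $\varphi$ with $|\varphi|\le1$, Gaussian integration by parts gives

$$
\mathbb E[\varphi(F)\chi]\Big|_{s=0}^{s=1}
=\int_0^1\mathbb E\big[\varphi(F)\big(\partial_s\chi+\chi u\cdot z-\operatorname{div}(\chi u)\big)\big]\,ds .
$$

The first term vanishes for good $z$, so it contributes at most $8\Delta^3\beta'$. By (7) and the variation bound, the other two contribute at most $Cm\Delta\mu$. Removing $\chi$ at both endpoints costs at most $8\Delta^2\beta'$. ∎

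### Domination of Brackets

Put $m_1=\kappa/\delta$ and $q_0=1/(2000K^4)$. Until the end of the appendix, $i$ ranges over $1,\dots,k$.

**Lemma 3.** *Let $A:\mathfrak g\to\mathbb R^d$ be linear, and put $\Xi_t=(A\,\mathrm{Ad}_{S(t)}e_i)_i$. If*

$$
\mathbb P\Big[\delta\sum_{0\le l<m_1}|\Xi_{l\delta}|^2>1\Big]\le q_0,
$$

*then $\sum_{w,i}\rho^{2|w|+2}|A\,\mathrm{ad}_we_i|^2\le q$.*

*Proof.* By (F4), $\Xi_t=\sum_wS_w(t)y_w$ with $y_w=(A\,\mathrm{ad}_we_i)_i$. Let $\mathcal D_a$ be the algebra map that multiplies $e_0$ by $a^2$ and the other letters by $a$. For real $a$, the element $\mathcal D_aS(1)$ has the law of $S(a^2)$. Hence $\Xi_{a^2\kappa}$ has the law of a random polynomial $p(a)=\sum_{j\le2K}p_ja^j$, where $p_j$ has Gaussian degree at most $j$.

Put $R=(q_0\kappa)^{-1/2}$. The expected fraction of the points $a=\sqrt{l/m_1}$ with $|p(a)|>R$ is at most $2q_0$. So with probability at least $1/2$, this fraction is at most $4q_0$.

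The set $\{a\in[0,1]:|p(a)|>R\}$ has at most $4K+1$ components. On the event just described, its image under squaring has measure at most $5q_0$. Its own measure is then at most $\sqrt{5q_0}<1/(16K^2)$. By (F1), $|p_j|\le2R(8K^2)^j$ on this event. Applying (F3) to each component gives

$$
\|p_j\|_{L^2}\le2\sqrt{dk}\,R\,(CK^3)^j .
$$

Therefore $\sup_{t\le t_*}\|\Xi_t\|_{L^2}\lesssim R$, where $t_*=\kappa/(CK^6)$.

We now recover the coefficients. For any process $P=\sum_{|w|\le K}S_wb_w$, define $\partial_jP=\sum_wS_wb_{wj}$ for $0\le j\le k$, and put $\mathcal L=\partial_0+\frac12\sum_i\partial_i^2$. Suppose $\|P_t\|_{L^2}\le1$ on $[0,t']$, with $t'\ge t_*/2$.

The conditional expectation $\mathbb E[P_{t+s}\mid\mathcal F_t]=(e^{s\mathcal L}P)_t$ is a polynomial of degree at most $K$ in $s$. By (F1), $\|(\mathcal LP)_t\|_{L^2}\lesssim1/\kappa$ for $t\le t'-t_*/(4K)$. Also, $\mathbb E|P_t|^2$ is a polynomial of degree at most $2K$ in $t$, with derivative

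$$
2\,\mathbb E[P_t\cdot(\mathcal LP)_t]+\sum_i\mathbb E|(\partial_iP)_t|^2 .
$$

Thus $\|(\partial_iP)_t\|_{L^2}\lesssim\kappa^{-1/2}$ on the shortened interval. Applying this twice bounds $\partial_0P$ by $\lesssim1/\kappa$.

The vector $y_w$ is the value at time zero of $|w|$ such derivatives of $\Xi$. At most $2K$ shortenings are needed, so the interval always has length at least $t_*/2$. Hence $|y_w|\le(n^C/\kappa)^{|w|+1}$, and the choice of $\rho$ finishes the proof. ∎

Let $B_j$ and $B^h_j$ be the signatures of $W$ and $W^h$ on $[(j-1)\delta,j\delta]$. Given numbers $\theta_j$, define

$$
\xi_j=\log(B_j^{-1}B^h_j)\in\mathfrak g_0,\qquad
Z_j=B_j\exp(\theta_j\xi_j),\qquad U_j=Z_1\cdots Z_j .
$$

Then $U_j=S(j\delta)$ if all $\theta_j=0$, and $U_j=S^h(j\delta)$ if all $\theta_j=1$.

For linear $A:\mathfrak g\to\mathbb R^d$, put $A_j=A\,\mathrm{Ad}_{U_j}$. Writing $y^{\otimes2}=yy^\top$, define

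$$
M_m=\varepsilon^2I+\delta\sum_{0\le j<m}\sum_i(A_je_i)^{\otimes2},\qquad
Q_j=\sum_{w,i}\rho^{2|w|+2}(A_j\,\mathrm{ad}_we_i)^{\otimes2}.
$$

The first matrix measures the noise and the second measures the brackets. With $|y|_Q^2=y^\top Qy$, (F4) gives

$$
|y\cdot A_j\eta|\le\|\eta\|_*\,|y|_{Q_j}\qquad(\eta\in\mathfrak g_0). \tag{8}
$$

In the next two lemmas, $\theta_j=\sigma\mathsf C_j$ with $0\le\sigma\le\Theta$, where the $\mathsf C_j$ are independent standard Cauchy variables, independent of $W$. The steps $Z_j$ are then independent and identically distributed. Operator norms refer to $\|\cdot\|$.

If $\|A\|\le4$ and $j,m\le1/\delta$, then

$$
\big\|\log\det\big(\varepsilon^{-2}(M_m+Q_j)\big)\big\|_{L^2}\lesssim1. \tag{9}
$$

To see this, put $R=2+\sum_{j\le1/\delta}(\|B_j\|+\|B_j^h\|+|\theta_j|)$. We have $\mathbb E\sqrt R\le2^n$, so $\|\log R\|_{L^2}\lesssim1$. Products of more than $K$ elements without constant term vanish in $\mathcal T$. Hence $\|U_j\|$ and $\|U_j^{-1}\|$ are at most $R^{K^C}$, which proves (9).

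In particular, $\psi(m)=\mathbb E\log\det(\varepsilon^{-2}M_m)$ is nonnegative, nondecreasing, and $\lesssim1$ for $m\le1/\delta$.

**Lemma 4.** *Put $m_0=m_1q^{-5}$. If $\|A\|\le4$, then $\mathbb P[Q_0\not\preceq M_{m_0}]\lesssim\sqrt q$.*

*Proof.* **A random time.** Take another independent standard Cauchy variable $\mathsf C$, and put $a=\sqrt\kappa\,\mathsf C/q$. Let $\nu=\lfloor a^2/\delta\rfloor$ if $|\mathsf C|\le1/q$, and let $\nu=0$ otherwise. Then $\nu\le qm_0$, and any $m_1$ consecutive values of $\nu$ have total probability at most $2q$. Therefore

$$
\mathbb E[\psi(\nu+m_1)-\psi(\nu)]\lesssim q .
$$

Put $\tilde A=M_\nu^{-1/2}A_\nu$. We have

$$
\log\frac{\det M_{\nu+m_1}}{\det M_\nu}\ge
\log\Big(1+\delta\sum_{0\le l<m_1}\sum_i|\tilde A\,\mathrm{Ad}_{Z_{\nu+1}\cdots Z_{\nu+l}}e_i|^2\Big).
$$

Condition on $\nu$ and the first $\nu$ steps. The argument of the last logarithm is a positive polynomial in each future $\theta_j$. By (F2), setting these parameters to zero cannot increase its expected logarithm.

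Hence, except with probability $\lesssim q$, the conditional expectation for the unperturbed Wiener signature is at most $q_0\log2$. Lemma 3 then applies to $\tilde A$ and gives $\operatorname{tr}(M_\nu^{-1}Q_\nu)\le q$. Using (9) and Cauchy–Schwarz on the exceptional event, we obtain

$$
\mathbb E\log\det(I+M_\nu^{-1}Q_\nu)\lesssim\sqrt q. \tag{10}
$$

**Transfer to time zero.** By the pigeonhole principle, some $m\le m_0$ satisfies $\psi(m+qm_0)-\psi(m)\lesssim q$. For a group element $S$, let $p(S)\ge1$ denote $\det(\varepsilon^{-2}(M_m+Q_0))$, computed from the map $A\,\mathrm{Ad}_S$ and an independent copy of the walk.

The function $P(b)=p(\mathcal D_bS(1))$ is a polynomial of degree at most $4dK$. As in (9),

$$
0\le\log P(b)\le R'+4dK\log(1+|b|),\qquad\mathbb ER'\lesssim1 .
$$

By (F2), $\mathbb E\log P(0)\le\mathbb E\log P(a)$.

Replace $a$ by $\operatorname{sign}(a)\sqrt{\nu\delta}$. The event $|\mathsf C|>1/q$ contributes an error $\lesssim\sqrt q$. Otherwise $|a|\le1$, and each rounding interval has probability at most $q$. The expected variation of $\log P$ on $[-1,1]$ is $\lesssim1$, since there are at most $4dK$ monotone pieces. So rounding costs $\lesssim q$. Applying (F2) again, now to $\theta_1,\dots,\theta_\nu$, gives

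$$
\mathbb E\log p(1)\le\mathbb E\log p(S(\nu\delta))+n^C\sqrt q\le\mathbb E\log p(U_\nu)+n^C\sqrt q .
$$

In the last expectation, take the independent copy to be the continuation of the walk after $\nu$. The matrix in $p(U_\nu)$ is then at most $\varepsilon^{-2}(M_{\nu+m}+Q_\nu)$. Since $M_{\nu+m}\succeq M_\nu$, inequality (10) gives

$$
\mathbb E\log p(1)\le\psi(m+qm_0)+n^C\sqrt q .
$$

Subtracting $\psi(m)$, we get $\mathbb E\log\det(I+M_m^{-1}Q_0)\lesssim\sqrt q$. This determinant exceeds $2$ whenever $Q_0\not\preceq M_m$, and $M_m\preceq M_{m_0}$. ∎

From now on, $N$ is an independent uniform integer in $(\tau/\delta,2\tau/\delta]$.

**Lemma 5.** *Let $\|A\|\le1$. Outside a negligible event, either $\|A_j\|>4$ for some $j\le N$, or*

$$
Q_j\preceq n^8M_N\quad\text{for all }j\le N. \tag{11}
$$

*Proof.* Recursively, call $j$ a *record* if

$$
Q_j\not\preceq\varepsilon^2I+\sum_{\text{records }l<j}Q_l .
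$$

Adding a record at least doubles the determinant of the right side. When $\|A_j\|\le4$, the choice of $\rho$ gives $\operatorname{tr}Q_j\le1$. If this holds for all $j\le N$, the number of records up to $N$ is at most $d\log_2(1+\varepsilon^{-2}/\delta)\le3n^7$.

Records are stopping times. Apply Lemma 4 at each of the first $3n^7$ records for which $\|A_j\|\le4$. Except with probability $\lesssim\sqrt q$, all of them satisfy $Q_j\preceq M_{j+m_0}$. Unless the first alternative holds, we then have $Q_j\preceq(3n^7+1)M_{N+m_0}$ for every $j\le N$.

Finally, $\mathbb E[\psi(N+m_0)-\psi(N)]\lesssim m_0\delta/\tau\le\tau^2$. Thus $\det M_{N+m_0}\le2\det M_N$ outside a negligible event, which implies $M_{N+m_0}\preceq2M_N$. ∎

### Comparison on One Window

**Lemma 6.** *Start both processes at $x\in\mathbb X$. For any $\ell$-Lipschitz functions $\varphi_N$ with $|\varphi_N|\le1$,*

$$
\big|\mathbb E\varphi_N(X_{N\delta})-\mathbb E\varphi_N(Y_{N\delta})\big|\lesssim\tau^2+\varepsilon\ell .
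$$

*Proof.* **Interpolation.** Take $A=\Phi|_{\mathfrak g}$ and

$$
\theta_j(s)=s+s(1-s)\Theta\,\mathsf C_j,\qquad F=\Phi(U_N)+\varepsilon z',
$$

where $z'$ is an independent standard Gaussian in $\mathbb R^d$. Put $z_j^i=\delta^{-1/2}(W^i_{j\delta}-W^i_{(j-1)\delta})$, and write $\partial_{ji}$ for differentiation in this variable.

Condition on $N$, the Cauchy variables, and the Brownian bridges on the intervals of length $\delta$. Then $F$ is a polynomial of degree at most $3K$ in $(s,z,z')$. Its Jacobian in the Gaussian variables has full rank because of $\varepsilon z'$. At $s=0$ and $s=1$, it equals $\Phi(S(N\delta))+\varepsilon z'$ and $\Phi(S^h(N\delta))+\varepsilon z'$, respectively.

We will show that, for uniform $s$, the vector $u$ of Lemma 2 has norm at most $4h^{1/6}$ outside a negligible event. The bound in that lemma is linear in $\beta$, so we may average it over the conditioning. There are $kN+d\lesssim1/\delta$ Gaussian variables, so the average total variation distance is $\lesssim\tau^2$. Lemma 1 then completes the proof.

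**Domination.** The total variation distance between $s+\sigma\mathsf C$ and $\sigma\mathsf C$ is at most $s/\sigma$. Hence the law of $(\theta_j(s))_{j\le N}$ is within

$$
\min\{1,\ 1/((1-s)\delta\Theta)\}
$$

of the centered law used in Lemma 5. The integral of this bound over $s$ is at most $2(\delta\Theta)^{-1/2}\le\tau^2$. Thus the conclusion of Lemma 5 also holds for our interpolation.

**Size of the steps.** By (5), (F3), and a union bound using fourth moments, the following hold for all $j\le N$ and all $i$, outside a negligible event:

$$
\|B_j-1\|_*\le\rho^3,\qquad \|\delta^{-1/2}\partial_{ji}B_j-e_i\|_*\le\rho^3,
$$

$$
\|B^h_j-B_j\|_*+\|\partial_{ji}(B^h_j-B_j)\|_*\le h^{1/4}.
$$

Indeed, the first two quantities have $L^4$ norm $\lesssim\sqrt\delta/\rho^2$, and the third has $L^4$ norm $\lesssim\sqrt h/\rho^2$. We may also assume (6) and $|\mathsf C_j|\le\delta^{-2}$.

The power series for the inverse and the logarithm now show that $\theta_j\xi_j$, $\theta_j'\xi_j$ and $\theta_j\partial_{ji}\xi_j$ have $\|\cdot\|_*$ norm at most $h^{1/5}$. Consequently,

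$$
(\partial_{ji}Z_j)Z_j^{-1}=\sqrt\delta\,(e_i+\eta_{ji}),\qquad \eta_{ji}\in\mathfrak g_0,\qquad\|\eta_{ji}\|_*\le\rho .
$$

Moreover,

$$
U_j=\Big(\prod_{l=1}^j\exp(\theta_l\,\mathrm{Ad}_{S(l\delta)}\xi_l)\Big)S(j\delta),
$$

so $\|U_j\|,\|U_j^{-1}\|\le2$. Hence $\|A_j\|\le4$, and (11) holds.

**Cancellation.** We have

$$
\partial_sU_N=\Big(\sum_j\theta'_j\,\mathrm{Ad}_{U_j}\xi_j\Big)U_N,\qquad
\partial_{ji}U_N=\sqrt\delta\,\big(\mathrm{Ad}_{U_{j-1}}(e_i+\eta_{ji})\big)U_N .
$$

Put

$$
b=\sum_j\theta_j'A_j\xi_j,\qquad
b_{ji}=\sqrt\delta\,A_{j-1}(e_i+\eta_{ji}),\qquad
\hat M=\varepsilon^2I+\sum_{j,i}b_{ji}^{\otimes2}.
$$

By (8), (11), and the triangle inequality, every $y\in\mathbb R^d$ satisfies

$$
|y|_{\hat M}\ge\big(1-\sqrt{kN\delta}\,\rho n^4\big)|y|_{M_N}\ge\tfrac12|y|_{M_N},
$$

$$
|y\cdot b|\le Nh^{1/5}n^4|y|_{M_N}\le h^{1/6}|y|_{\hat M}.
$$

By duality, $b=\sum u_{ji}b_{ji}+\varepsilon u'$ for coefficients of joint Euclidean norm at most $h^{1/6}$. Therefore

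$$
\partial_sU_N-\sum u_{ji}\partial_{ji}U_N=\eta U_N
$$

for some $\eta\in\mathfrak g$ with $\|\eta\|\le1$ and $\Phi(\eta)=\varepsilon u'$. By (4),

$$
\Big|\partial_sF-\sum u_{ji}\partial_{ji}F\Big|\le2\varepsilon h^{1/6}+2\varepsilon^2 .
$$

A shift of $z'$ of norm at most $3h^{1/6}$ cancels this remainder. The least-norm solution thus has norm at most $4h^{1/6}$, as required. ∎

### Proof of Theorem 1

Take $\lceil T/\tau\rceil$ consecutive windows whose lengths are independent copies of $N\delta$. The *skeleton* of a trajectory is the sequence of integers $N_l$ and of states $x_l$ at the ends of these windows. Give skeletons the metric

$$
\min\Big\{1,\ \max_l\big(|x_l-x'_l|+|N_l-N'_l|\big)\Big\}.
$$

Compare the skeleton of $X$ with the chain that uses (2) on windows starting in $\mathbb X$, and (1) on all other windows.

Let $\Psi$ be a 1-Lipschitz function of the skeleton with values in $[0,1]$. Replace the transitions of $X$ one at a time, starting with the first. Given the history, the expected value of $\Psi$ is a function $\varphi_N$ of the next state, computed using the true SDE afterwards.

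The Burkholder–Davis–Gundy and Gronwall inequalities show that $\varphi_N$ is $\exp(Cn^5)$-Lipschitz. By Lemma 6, each replacement costs

$$
\lesssim\tau^2+2^{-n^6}\exp(Cn^5)\lesssim\tau^2 .
$$

The total cost is $\lesssim\tau$.

By Kantorovich duality, the skeletons can be coupled so that, with probability at least $1-\gamma/2$, their window lengths agree and their states differ by at most $\gamma/3$. Extend this coupling using the conditional laws of the paths given their skeletons. The second path has the law of $Y$ at least until it exits $\mathbb X$.

By Lemma 1, $Y$ moves at most $\gamma/3$ during a window starting in $\mathbb X$, outside a negligible event. The usual fourth moment estimate gives the same bound for $X$ when it starts within distance $1$ of $\mathbb X$. Over all windows, these failures have probability $\lesssim\tau$, and hence at most $\gamma/2$. The triangle inequality completes the proof. ∎

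## References

Adleman, L. 1978. Two theorems on random polynomial time. In *FOCS*.

Bally, V.; and Rey, C. 2016. Approximation of Markov semigroups in total variation distance. *Electron. J. Probab.*, 21.

Bally, V.; and Talay, D. 1996. The law of the Euler scheme for stochastic differential equations I. *Probab. Theory Related Fields*, 104.

Bogachev, V. I.; Kosov, E. D.; and Zelenov, G. I. 2018. Fractional smoothness of distributions of polynomials and a fractional analog of the Hardy–Landau–Littlewood inequality. *Trans. Amer. Math. Soc.*, 370.

Bournez, O.; Graça, D. S.; and Pouly, A. 2017. Polynomial time corresponds to solutions of polynomial ordinary differential equations of polynomial length. *J. ACM*, 64.

Carbery, A.; and Wright, J. 2001. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.*, 8.

Crisan, D.; Dobson, P.; and Ottobre, M. 2021. Uniform in time estimates for the weak error of the Euler method for SDEs and a pathwise approach to derivative estimates for diffusion semigroups. *Trans. Amer. Math. Soc.*, 374.

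Davie, A. M. 2014. KMT theory applied to approximations of SDE. In *Stochastic Analysis and Applications 2014*. Springer.

Friz, P. K.; and Victoir, N. B. 2010. *Multidimensional Stochastic Processes as Rough Paths*. Cambridge University Press.

Gonon, L.; Grohs, P.; Jentzen, A.; Kofler, D.; and Šiška, D. 2019. Uniform error estimates for artificial neural network approximations for heat equations. arXiv:1911.09647.

Hairer, M.; and Mattingly, J. C. 2006. Ergodicity of the 2D Navier–Stokes equations with degenerate stochastic forcing. *Ann. of Math.*, 164.

Janson, S. 1997. *Gaussian Hilbert Spaces*. Cambridge University Press.

Jentzen, A.; Salimova, D.; and Welti, T. 2018. A proof that deep artificial neural networks overcome the curse of dimensionality in the numerical approximation of Kolmogorov partial differential equations with constant diffusion and nonlinear drift coefficients. arXiv:1809.07321.

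Kane, D. M. 2011. A small PRG for polynomial threshold functions of Gaussians. In *FOCS*.

Kong, C.-W.; Escobar, S.; Gracia, I.; McMahon, J.; and Lahijanian, M. 2026. Training with hard constraints: Learning neural certificates and controllers for SDEs. arXiv:2602.23526.

Kordabad, A. B.; Majumdar, R.; Mamduhi, M. H.; and Soudjani, S. 2026. Complete certificates for temporal specifications on stochastic differential equations. arXiv:2611.41713.

Lai, T. L.; and Wei, C. Z. 1982. Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Ann. Statist.*, 10.

Lu, J.; Shen, Z.; Yang, H.; and Zhang, S. 2021. Deep network approximation for smooth functions. *SIAM J. Math. Anal.*, 53.

Mathiesen, F. B.; Calvert, S. C.; and Laurenti, L. 2023. Safety certification for stochastic systems via neural barrier functions. *IEEE Control Syst. Lett.*, 7.

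Neustroev, G.; Giacobbe, M.; and Lukina, A. 2025. Neural continuous-time supermartingale certificates. In *AAAI*. arXiv:2412.17432.

Norris, J. 1986. Simplified Malliavin calculus. In *Séminaire de Probabilités XX*. Springer.

Reutenauer, C. 1993. *Free Lie Algebras*. Oxford University Press.

Wong, E.; and Zakai, M. 1965. On the convergence of ordinary integrals to stochastic integrals. *Ann. Math. Statist.*, 36.

Xue, B. 2026. Sufficient and necessary smooth barrier-like conditions for continuous-time stochastic reach-avoid verification. arXiv:2609.23981.

Žikelić, Đ.; Lechner, M.; Henzinger, T. A.; and Chatterjee, K. 2023. Learning control policies for stochastic systems with reach-avoid guarantees. In *AAAI*.
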